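# HyAdamC on Rare Features: Tight Fitting Times and Learning Curves in One-Hot Hinge Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** HyAdamC protects its first momentum from outlier gradients with an adaptive coefficient. However, the correct gradient of a rare feature also looks like an outlier. In this paper, we determine what this protection costs in noiseless classification with $D$ one-hot features, hinge loss, and batch size one. We fix $1/2<\beta_1<\beta_2<1$ and a learning rate of at most one. If sufficiently many of the $n$ training examples activate no feature, then a feature contained in a single example is fitted, with probability at least $1/2$, after order $n/\log D$ epochs under sampling with replacement, $(n/\log D)^2$ under reshuffling, and $\beta_2^{-n}/D$ under a single shuffle. Each order is truncated above at $1/(D\varepsilon)$ and then below at one, where $\varepsilon$ is the stabilizer. Adam needs a constant number of epochs. For Zipf-distributed features and sufficiently large $n$ and $D$, we also determine the expected test loss up to constant factors. When $\varepsilon$ is small enough for the training length, a single shuffle halves the exponent that Adam attains, and further epochs gain only a logarithmic factor. Presenting each example twice in a row restores the exponent.

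**Keywords:** first-order optimization; Adam optimization; outlier gradients; rare features; learning curves; random reshuffling

## 1. Introduction

Adaptive optimizers are expected to ignore corrupted gradients and also to learn from features that are seldom active. Kim and Choi [1] designed HyAdamC for the former purpose, among others. It compares each gradient with the first momentum, measures their difference in units of the second momentum, and gives a surprising gradient a small weight.

Nevertheless, a surprising gradient can be correct. While a feature is absent, its second momentum decays, so its next appearance is surprising even when the data contain no noise. This raises a question: *how much of a clean dataset does HyAdamC discard as outliers?*

The answer depends on what happens to a rejected gradient. HyAdamC stores it in the long-term velocity control function, which admits similar gradients for about $\log D$ further steps in a layer of $D$ weights. Apart from a small leak through the stabilizer $\varepsilon$, a rare feature is therefore learned from pairs of occurrences that are close in time.

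Our contributions are as follows. All of them assume $1/2<\beta_1<\beta_2<1$. The last three concern noiseless one-hot classification with hinge loss, batch size one, and a learning rate of at most one.

- First, we bound the movement that an isolated gradient causes in one weight. The nonzero gradients of that weight must have comparable magnitudes, but the loss and the other gradients are arbitrary (Theorem 1).
- Second, we prove a converse bound for repeated occurrences (Theorem 2).
- Third, when most examples activate no feature, we determine the time needed to fit a single rare example. For large $n$ and small $D\varepsilon$, sampling with replacement is fastest and a single shuffle is slowest (Theorem 3).
- Fourth, we identify the effective sample size of HyAdamC for such mostly inactive data and for Zipf data. After one epoch on $n$ examples, it is $\min\{n,\sqrt{n\log D}+nD\varepsilon\}$ (Theorem 4 and Corollary 2).

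Section 2 defines the algorithm and the task, and Section 3 reviews earlier work. Section 4 gives the deterministic bounds, which Section 5 applies to random data. Sections 6 and 7 discuss the results and conclude. The longer proofs follow in the Supplementary Materials.

## 2. Preliminaries

Consider a layer of $D\ge2$ weights with gradients $g_t$. Let $1/2<\beta_1<\beta_2<1$, $0<\varepsilon\le1$, and $\gamma=(2\beta_1-1)/\beta_1$, so that $0<\gamma<\beta_1$. With coordinatewise vector operations, Algorithm 2 of [1] is

$$r_t=g_t-m_t,\qquad q_t=2\Big(1+\frac1D\sum_{j=1}^D\frac{r_{t,j}^2}{v_{t,j}+\varepsilon}\Big)^{-1},\tag{1}$$

$$b_t=\frac{Q_t}{Q_t+q_t},\qquad Q_{t+1}=\gamma Q_t+q_t,\tag{2}$$

$$m_{t+1}=b_tm_t+(1-b_t)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)b_t^2r_t^2,\tag{3}$$

$$w_{t+1}=w_t-\alpha\,\xi_t\,\frac{m_{t+1}}{\sqrt{v_{t+1}}+\varepsilon}.\tag{4}$$

Here $b_t$ is the adaptive coefficient $\beta_{1,t}$. Equation (21) of [1] gives the coefficient the same index as the momentum, and we follow that convention in Equation (3).

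We take $m_1=v_1=0$ and any $Q_1\in[0,\bar Q]$, where $\bar Q=2/(1-\gamma)$. Since $0<q_t\le2$, we have $0<Q_t\le\bar Q$ for $t\ge2$. The defaults of [1] are $\beta_1=0.9$, $\beta_2=0.99$, $\varepsilon=10^{-8}$, and $Q_1=0$.

The vector $\xi_t$ is the product of the bias correction and the initial-term and short-term velocity control functions. We read Equations (15) and (16) of [1] as setting the initial-term function to one when $\rho_t\le4$. That function is then positive and tends to one. The short-term function is a sigmoid whose argument is bounded when the gradient entries are bounded. Hence, for all six models of [1], there are positive constants $\xi_\pm$ such that $\xi_{t,j}\le\xi_+$ always, and $\xi_{t,j}\ge\xi_-$ when all gradient entries lie in $[-1,1]$. We use no other property of $\xi_t$.

Our classification task is a gradient-trained version of Hutter's model [2]. An example is either a *feature* $j\in\{1,\dots,D\}$ with a fixed label $y_j=\pm1$, or a *blank*, which activates no feature. A blank has zero loss, and feature $j$ has loss

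$$\ell_j(w)=\max\{0,\,1-y_jw_j\}.\tag{5}$$

Training starts at $w_1=0$ and uses one example per step. Feature $j$ is *fitted* when its margin $y_jw_j$ is at least one, and its gradient is then taken to be zero. By symmetry, we may assume $y_j=-1$. All gradient entries then lie in $\{0,1\}$, all entries of $m_t$ and $v_t$ lie in $[0,1]$, and no margin ever decreases.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\beta_1$ and $\beta_2$ unless stated otherwise, and never on $D$, $\varepsilon$, the sample size, or the number of epochs. The symbol $\asymp$ means equality up to such constants.

## 3. Related Work

### 3.1. Outlier-Robust Momentum

The adaptive coefficient comes from TAdam [3]. Its authors gave a regret bound and, under a Gaussian assumption, the inequality $\mathbb E b_t\le\beta_1$. Lemma 1(a) below is a deterministic counterpart of that inequality. The second momentum in Equation (3) has the form used in AdaBelief [4], and the other two velocity control functions follow RAdam [5] and diffGrad [6].

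The regret bounds stated in [1,3] contain the sum $\sum_j\|g_{1:T,j}\|_2$, which is small for sparse gradients [7]. They do not describe how the coefficient responds to the times at which a feature occurs. The mechanism studied here, in which one outlier makes the next one look ordinary, is known in statistics as masking [8].

### 3.2. Rare Features

Hutter [2] showed that a learner which memorizes every observed feature has error of order $n^{-a/(1+a)}$ when the feature probabilities are proportional to $j^{-1-a}$. Feldman [9] showed that limiting the influence of individual examples can harm accuracy on long-tailed data. Bagdasaryan et al. [10] observed such harm in private training. Thus, the general tension between robustness and rare examples is known.

Among studies of optimizers, Kunstner et al. [11] linked the advantage of Adam [12] over gradient descent to rare classes. Kar [13] showed that the decay of the second moment between occurrences biases the predicted probabilities of rare tokens. Ferbach et al. [14] showed that momentum with a growing memory can diverge under sparse gradients. None of these studies treats a gradient-dependent momentum coefficient. To our knowledge, no fitting time or learning curve has been proved for the coefficient in Equation (2).

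### 3.3. Sampling Orders

For stochastic gradient descent on strongly convex problems, shuffling improves the worst-case rate after sufficiently many epochs [15], although it is not better on every instance [16]. With batch normalization, a single shuffle can diverge where reshuffling is stable [17]. Our separation occurs on a convex problem whose examples have a common minimizer, and it is caused by the optimizer alone. Repeating an example immediately is known as data echoing and was introduced to relieve slow input pipelines [18].

## 4. Proposed Analysis

### 4.1. Introduction

Equation (3) splits each residual into two parts:

$$m_{t+1}-m_t=(1-b_t)r_t,\qquad g_t-m_{t+1}=b_tr_t.\tag{6}$$

The first part enters the numerator of the update, and the second enters its denominator.

For example, take $D=1000$ and the default parameters. After a long run of blanks, $Q_t\approx18$. A new feature then receives the weight $1-b_t\approx10^{-6}$, whereas Adam gives it $0.1$. If the feature returns after about 100 further blanks, it receives a weight of about $0.08$.

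To describe this effect for two occurrences that are $k$ steps apart, we define

$$\psi(k)=\min\{1,D\beta_2^k\},\qquad K(k)=\min\{1,D\varepsilon+\psi(k)\}.\tag{7}$$

We will show that the later occurrence moves the weight by about $\alpha K(k)$.

The main obstacle is that $Q_t$ is shared by all coordinates. Several rejected gradients can deplete it. The next gradient may then enter the numerator almost entirely and leave the denominator almost unchanged, which produces a very large step. The upper bound must account for this possibility.

### 4.2. Two Properties of the Adaptive Coefficient

Although $b_t$ can be arbitrarily close to one, its products are controlled by $Q_t$.

**Lemma 1.** *For every gradient sequence, the following statements hold.*

*(a) For $2\le s\le t$, we have $\prod_{l=s}^{t-1}b_l\le\beta_1^{t-s}\,\bar Q/Q_t$.*

*(b) If $g_{t,j}=0$, then $m_{t+1,j}^2\le v_{t+1,j}/(1-\beta_2)$. If $g_{t-1}=g_t=0$, then $q_t\ge1-\beta_2$.*

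**Proof.** Equation (2) and the weighted arithmetic–geometric mean inequality give

$$\frac{\beta_1}{b_l}=(1-\beta_1)+\beta_1\frac{Q_{l+1}}{Q_l}\ge\Big(\frac{Q_{l+1}}{Q_l}\Big)^{\beta_1}.$$

Multiplying over $l$ and using $(Q_s/Q_t)^{\beta_1}\le\bar Q/Q_t$ proves (a).

If $g_{t,j}=0$, Equation (6) gives $b_tr_{t,j}=-m_{t+1,j}$, which proves the first claim in (b). If $g_{t-1}=g_t=0$, every summand in Equation (1) is therefore at most $1/(1-\beta_2)$. Hence $q_t\ge2(1-\beta_2)/(2-\beta_2)\ge1-\beta_2$. □

### 4.3. Movement Caused by an Isolated Gradient

Fix a coordinate $j$. Step $t$ is a *hit* if $g_{t,j}\ne0$. It is *quiet* if $g_{t,j}=0$ and $q_t\ge1-\beta_2$. After the first quiet step, let $L_t\ge1$ be the distance from $t$ to the latest quiet step strictly before $t$. We measure depletion by

$$Z_t=\gamma^{-L_t},\qquad Y_t=\sum_{k\ge0}\kappa^kZ_{t+k},\qquad\kappa=\frac{\beta_1}{\sqrt{\beta_2}}<1.\tag{8}$$

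Thus $1\le Z_t\le Y_t$, and $Y_t$ is bounded when quiet steps occur at bounded intervals. The next theorem is not restricted to the loss in Equation (5).

**Theorem 1.** *Suppose that $|g_{t,j}|\in\{0\}\cup[\eta,1]$ for all $t$, where $\eta>0$, and that a quiet step precedes the first hit. The other coordinates of the gradients are arbitrary. Let $t$ be a hit, $s$ the previous hit, and $t'\le\infty$ the next hit. Then*

$$\sum_{t\le l<t'}|w_{l+1,j}-w_{l,j}|\le C\alpha Y_t^2\min\{1,\ D\varepsilon+Y_s^2\psi(t-s)\}.\tag{9}$$

*For the first hit, the term containing $s$ is omitted. The constant may also depend on $\eta$.*

**Proof.** See Section S.1. □

### 4.4. Movement Caused by a Repeated Gradient

We now return to the classification task. Every occurrence of feature $j$ after its first one is called a *repeat*. Its *gap* is the number of steps since the previous occurrence.

**Theorem 2.** *There is a constant $C_0$ such that, for every sequence of examples, feature $j$ is fitted after $T$ steps whenever*

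$$\alpha\sum K(\mathrm{gap})\ge C_0.\tag{10}$$

*The sum runs over the repeats $t\le T$ of $j$ for which $g_{t-1}$ vanishes outside coordinate $j$.*

**Proof.** Suppose that $j$ is not fitted after $T$ steps, so that each of its occurrences up to time $T$ has gradient one. Step $l$ adds at least $\alpha\xi_-m_{l+1,j}/2$ to its margin. Let $t$ be a repeat in the sum and $s$ the previous occurrence. We claim that

$$m_{s+1,j}+m_{t+1,j}\ge cK(t-s).$$

This is immediate if $m_{s+1,j}\ge1/2$. Otherwise, Equations (3) and (6) give $v_{s+1,j}\ge(1-\beta_2)/4$, so that $D(v_{t,j}+\varepsilon)\ge cK(t-s)$. Every other coordinate has zero gradient at steps $t-1$ and $t$. By Lemma 1(b), its summand in Equation (1) is at most $1/(1-\beta_2)$. Thus $2/q_t\le C+C/K(t-s)$, and

$$m_{t+1,j}\ge1-b_t\ge\frac{q_t}{\bar Q+2}\ge cK(t-s).$$

Each step belongs to at most two pairs $(s,t)$. Hence the margin, which is less than one, is at least $c\alpha\sum K(\mathrm{gap})$. This contradicts Equation (10) when $C_0=1/c$. □

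Since $D\beta_2>1$, we have $K(1)=1$. This gives the following consequence.

**Corollary 1.** *If every example is presented twice in a row, HyAdamC fits each feature after at most $\lceil C_0/\alpha\rceil$ such double presentations.*

## 5. Results in the Classification Task

### 5.1. Settings

- **Compared methods:** Our baselines are Adam and HyAdamC with $b_t$ fixed at $\beta_1$. For both, margins never decrease. At a hit, the numerator is at least $1-\beta_1$ and the denominator is at most two. Both therefore fit every feature after at most $\lceil C/\alpha\rceil$ occurrences, in any order.
- **Sampling orders:** For a dataset of size $n$, an epoch consists of $n$ steps. With-replacement sampling (WR) draws every example independently. Random reshuffling (RR) uses an independent uniform permutation in each epoch. Single shuffling (SS) repeats one uniform permutation.
- **Sparsity level:** We put $\delta=\min\{1/10,\gamma^8/3\}$. For the default parameters, $\delta=1/10$.

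### 5.2. Time to Fit One Rare Example

A feature contained in one example appears once per epoch on average under all three orders. However, its gaps have different distributions. Under WR, a short gap can occur anywhere. Under RR, it must cross the boundary between two epochs. Under SS, every gap equals $n$.

**Theorem 3.** *Let $0<\alpha\le1$. Suppose that at most $\delta n$ of the $n$ examples are not blank and that exactly one example is feature $j$. Let $N$ be the number of epochs that HyAdamC needs to fit $j$. With probability at least $1/2$,*

$$\frac c\Lambda\le N\le\frac C\Lambda,\qquad\Lambda=\alpha\min\{1,\ D\varepsilon+\theta\},\tag{11}$$

*where $\theta$ is given in Table 1.*

**Proof.** See Section S.3. □

**Table 1.** The rate $\theta$ and the resulting fitting time.

| Order | $\theta$ | Order of $\alpha N$ when $D\varepsilon\le\theta\le1$ |
|---|---|---|
| WR | $(\log D)/n$ | $n/\log D$ |
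| RR | $(\log D)^2/n^2$ | $(n/\log D)^2$ |
| SS | $D\beta_2^n$ | $\beta_2^{-n}/D$ |

### 5.3. Learning Curves

We next draw $n$ examples independently. Feature $j$ has probability $p_j$, and a blank has probability $p_0$. After $M\ge1$ epochs, the test loss is $R=\sum_{j\ge1}p_j\ell_j(w)$.

The baselines learn the features whose probabilities are well above $1/n$. For HyAdamC, the corresponding threshold is $1/n_*$, where

$$n_*=\begin{cases}\min\{n,\ \sqrt{n\log(MD)}+nMD\varepsilon\}&\text{under SS},\\[2pt]\min\{n,\ \sqrt{nM\log D}+nMD\varepsilon\}&\text{under RR}.\end{cases}\tag{12}$$

We call $n_*$ the *effective sample size*.

**Theorem 4.** *Fix $0<\alpha\le1$, on which the constants may depend. For every distribution with $p_0\ge1-\delta/2$, every $n\ge C$, and every $M\ge1$, HyAdamC under SS or RR satisfies*

$$\frac12\sum_{j\ge1:\ n_*p_j\le c}p_j\ \le\ \mathbb ER\ \le\ C\sum_{j\ge1}p_j\,e^{-c\sqrt{n_*p_j}}.\tag{13}$$

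**Proof.** See Section S.4. □

Zipf data need no blanks, because the most frequent features are soon fitted and then act as blanks.

**Corollary 2.** *Fix $0<\alpha\le1$ and $a>0$, on which the constants may depend. Let $p_0=0$, $p_j\propto j^{-1-a}$ for $1\le j\le D$, and $\nu=a/(1+a)$. If $n\ge C$ and $D^{1+a}\ge Cn_*$, then HyAdamC under SS or RR satisfies*

$$\mathbb ER\asymp n_*^{-\nu}.\tag{14}$$

*In contrast, one pass gives $\mathbb ER\le Cn^{-\nu}$ for both baselines, and also for HyAdamC when every example is presented twice in a row.*

**Proof.** See Section S.5. □

In particular, if also $MD\varepsilon\le n^{-1/2}$ and $\log(MD)\le n$, then SS gives

$$\mathbb ER\asymp\big(n\log(MD)\big)^{-\nu/2}.\tag{15}$$

In this range, the exponent is halved and the number of epochs enters only through a logarithm. Under RR, order $\lceil n/\log D\rceil$ epochs restore $n_*\asymp n$.

## 6. Discussions

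- **Adaptive coefficient:** The slowdown holds for all six short-term velocity models and disappears when $b_t$ is fixed. Theorem 1 can also be read as a robustness guarantee, since its bound is the same for a corrupted gradient and a correct one.
- **Stabilizer:** The constant $\varepsilon$ gives a rare gradient a minimum relative weight of order $\min\{1,D\varepsilon\}$. Consequently, for fixed $\varepsilon$, the last column of Table 1 and Equation (15) cover finite ranges of $n$, which grow without bound as $\varepsilon\to0$. The slowdown vanishes when $D\varepsilon\ge1$. These thresholds refer to gradients of magnitude one.
- **Learning rate:** In the proof of the SS lower bound in Theorem 4, $\alpha$ and $M$ enter only through their product. That bound therefore also holds for $\alpha>1$, with $\alpha M$ in place of $M$. While $\alpha MD\varepsilon\le n^{-1/2}$, a larger learning rate gains at most a logarithmic factor in the threshold.
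- **Scope:** The matching bounds concern one-hot features, hinge loss, and batch size one, and the constants are not optimized. We have run no experiments and make no claim about the CNN benchmarks of [1].

## 7. Conclusions

In this paper, we determined how the outlier protection of HyAdamC affects rare features in noiseless one-hot hinge classification. A repeat after $k$ steps contributes about $\alpha\min\{1,D\varepsilon+D\beta_2^k\}$ to the margin, provided that the shared coefficient is not disturbed by other features. As a result, the order of the examples can change the exponent of the learning curve when $D\varepsilon$ is small. Matching bounds for large mini-batches and overlapping features remain open.

## Supplementary Materials

### S.1. Proof of Theorem 1

We drop the index $j$ and put $\chi_t=|m_t|/(\sqrt{v_t}+\varepsilon)$. Step $t$ moves the weight by at most $C\alpha\chi_{t+1}$. We always have $|m_t|\le1$ and $v_t\le4$.

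All times below are later than the first quiet step. Equation (2) gives

$$Q_t\ge(1-\beta_2)\gamma^{L_t-1}\ge c/Z_t.\tag{S1}$$

*Step 1: a bound at every time.* By Equations (3), (6), and (S1),

$$\chi_{t+1}\le\frac{\chi_t}{\sqrt{\beta_2}}+\frac{1-b_t}{b_t\sqrt{1-\beta_2}}\le\frac{\chi_t}{\sqrt{\beta_2}}+CZ_t,$$

where we used $(1-b_t)/b_t=q_t/Q_t$. If $t$ is not quiet, then $Z_{t+1}=Z_t/\gamma$, so that

$$\frac{\chi_{t+1}}{Z_{t+1}}\le\frac{\gamma}{\sqrt{\beta_2}}\,\frac{\chi_t}{Z_t}+C.$$

Immediately after any quiet step, Lemma 1(b) gives $\chi\le(1-\beta_2)^{-1/2}$. Since $\gamma<\sqrt{\beta_2}$, induction yields $\chi_t\le CZ_t$. As $Z_{t+1}\le Z_t/\gamma$, it follows that

$$\chi_{t+1}\le CZ_t.\tag{S2}$$

*Step 2: movement until the next hit.* For $0\le k<t'-t$, we have $m_{t+1+k}=m_{t+1}\prod_{l=t+1}^{t+k}b_l$. Lemma 1(a) and Equation (S1) give

$$|m_{t+1+k}|\le C\beta_1^kZ_{t+1+k}\,|m_{t+1}|.\tag{S3}$$

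Since $v_{t+1+k}\ge\beta_2^kv_{t+1}$, we obtain $\chi_{t+1+k}\le C\kappa^kZ_{t+1+k}\chi_{t+1}$. Hence the left side of Equation (9) is at most $C\alpha Y_t\chi_{t+1}$.

*Step 3: the state before the hit.* Applying Equation (S3) to the hit $s$ and using $\beta_1<\beta_2$ gives

$$|m_t|\le C\beta_1^{t-s}Z_t\le C\beta_2^{t-s}Z_t.\tag{S4}$$

The first inequality also gives $m_t^2\le C\beta_2^{t-s}Y_s^2$, because $\kappa^{t-s}Z_t\le Y_s$. Moreover, Equations (3), (6), and (S3) give

$$v_t=\beta_2^{t-s-1}\Big(v_{s+1}+(1-\beta_2)\sum_{k=1}^{t-s-1}\beta_2^{-k}m_{s+1+k}^2\Big)\le C\beta_2^{t-s}\Big(1+\sum_{k\ge1}\kappa^{2k}Z_{s+1+k}^2\Big).$$

Therefore,

$$m_t^2+v_t\le C\beta_2^{t-s}Y_s^2.\tag{S5}$$

At the first hit, $m_t=v_t=0$, and all terms containing $s$ are absent.

*Step 4: the hit.* Suppose that $|m_t|\le\eta/2$. Then $|r_t|\ge\eta/2$, which gives $q_t\le CD(v_t+\varepsilon)$ and $\sqrt{v_{t+1}}\ge cb_t$. Also, $|m_{t+1}|\le b_t|m_t|+1-b_t$. By Equations (S1), (S4), and (S5),

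$$\chi_{t+1}\le C\Big(|m_t|+\frac{q_t}{Q_t}\Big)\le CZ_t\big(D\varepsilon+D\beta_2^{t-s}Y_s^2\big).\tag{S6}$$

If $|m_t|>\eta/2$, Equation (S5) gives $\beta_2^{t-s}Y_s^2\ge c$. The final bound in Equation (S6) then follows from Equation (S2).

Taking the smaller of the bounds (S2) and (S6), and using Step 2 with $Z_t\le Y_t$ and $Y_s\ge1$, proves Equation (9). □

### S.2. Two Probabilistic Lemmas

We continue each sampling scheme indefinitely and fix a feature $j$. Let $I_t$ indicate that $j$ occurs at step $t$, and let $A$ be its margin after $T$ steps. Let $F$ be the event that the first two examples are blank. Put

$$S_1=\sum_{t\le T}\mathbb EI_t,\qquad S_2=\sum_{s<t\le T}\psi(t-s)\,\mathbb E[I_sI_t].$$

**Lemma 2.** *Suppose that the examples follow one of these schemes:*

- *i.i.d. draws that are blank with probability at least $1-\delta$, or the periodic repetition of $n$ such draws;*
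- *RR or SS on a fixed dataset with at most $\delta n$ nonblank examples.*

*Then*

$$\mathbb E[1_FA]\le C\alpha\min\{S_1,\ D\varepsilon S_1+S_2\}.\tag{S7}$$

*If $F$ is intersected with the event that all gaps of $j$ exceed $h$, the sum $S_2$ may be restricted to $t-s>h$.*

**Proof.** On $F$, step 2 is quiet by Lemma 1(b), and $j$ does not occur before step 3. For an $n$-periodic sequence, steps $2+n,2+2n,\dots$ are also quiet, so $L_l\le n$ for all $l\ge3$.

Condition on $I_s=I_t=1$, where $3\le s\le t$, and write $\mathbb P'$ and $\mathbb E'$ for the conditional law and expectation. Consider $k$ distinct steps, lying within $n$ consecutive steps in the periodic case. At most two of their examples are fixed by the conditioning. Hence all $k$ are nonblank with probability at most $\delta^{k-2}$. For permutations, this holds because removing nonblank examples cannot increase the nonblank fraction of the remainder.

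If $F$ holds and $L_l\ge2k+1$, none of the steps $l-2k,\dots,l-1$ is quiet. Divide these steps into $k$ adjacent pairs. By Lemma 1(b), each pair contains a nonblank example. Thus $\mathbb P'(F,\ L_l\ge2k+1)\le2^k\delta^{k-2}$. Since $2\delta\le2\gamma^8/3$,

$$\mathbb E'[1_FZ_l^4]\le\sum_{k\ge0}\gamma^{-8k-8}\,2^k\delta^{k-2}\le C.$$

Minkowski's inequality gives $\mathbb E'[1_FY_l^4]\le C$, and the Cauchy–Schwarz inequality gives $\mathbb E'[1_FY_s^2Y_t^2]\le C$.

Every hit is an occurrence. On $F$, Theorem 1 therefore yields

$$A\le C\alpha\sum_{3\le t\le T}I_tY_t^2\min\Big\{1,\ D\varepsilon+\sum_{3\le s<t}I_sY_s^2\psi(t-s)\Big\}.$$

Taking expectations term by term, with either entry of the minimum, proves Equation (S7). If all gaps exceed $h$, the terms with $t-s\le h$ vanish. □

A repeat of $j$ is *clean* if the preceding example is a blank or $j$ itself. Let $\Sigma$ be the sum of $\alpha K(\mathrm{gap})$ over the clean repeats up to time $T$. By Theorem 2, $j$ is fitted if $\Sigma\ge C_0$.

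**Lemma 3.** *Let $x\ge0$.*

*(a) Independent variables $X_i\in[0,1]$ satisfy $\mathbb P(\sum_iX_i<x)\le\exp(x-\frac12\sum_i\mathbb EX_i)$.*

*(b) Suppose that the examples are i.i.d., blank with probability at least $0.9$, and equal to $j$ with probability $p>0$. Let $G$ be geometric on $\{1,2,\dots\}$ with mean $1/p$, and let $f$ take values in $[0,1]$. Then the sum of $f(\mathrm{gap})$ over the clean repeats up to time $T$ is less than $x$ with probability at most $C\exp(x-cTp\,\mathbb Ef(G))$.*

**Proof.** For (a), apply Markov's inequality to $\exp(-\sum_iX_i)$ and use $e^{-y}\le1-y/2$ on $[0,1]$.

For (b), the segments between consecutive occurrences are i.i.d. Given its gap, a repeat is clean with probability at least $0.9$. By Chernoff's bound, at least $Tp/2$ occurrences take place by time $T$, except with probability $e^{-Tp/8}$. Now apply (a) to the first $\lceil Tp/2\rceil-1$ repeats of the infinite sequence. □

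We also put $\tau=\lceil\log D/\log(1/\beta_2)\rceil\asymp\log D$. Then $\psi(k)\ge\beta_2$ for $k\le\tau$, and $\psi(k)\le\beta_2^{k-\tau}$ for $k\ge\tau$. We will use the elementary bounds

$$\sum_{k\ge1}\psi(k)\le C\tau,\qquad\sum_{k\ge1}k\psi(k)\le C\tau^2,\qquad\mathbb P(G\le h)\ge\tfrac12\min\{1,ph\},\tag{S8}$$

where $h$ is a positive integer.

### S.3. Proof of Theorem 3

*Lower bound.* Take $T=Mn$, so that $S_1=M$. In each order, $S_2\le CM\theta$:

- Under WR, $\mathbb E[I_sI_t]=n^{-2}$, so $S_2\le CM\tau/n$.
- Under RR, only steps in different epochs contribute, each pair with probability $n^{-2}$. There are at most $Mk$ such pairs at distance $k$, so $S_2\le CM\tau^2/n^2$.
- Under SS, $S_2\le M\sum_{i\ge1}\psi(in)\le CMD\beta_2^n$.

Lemma 2 and Markov's inequality give $\mathbb P(F,\ N\le M)\le CM\Lambda$. Since $\mathbb P(F^c)\le2\delta\le0.2$, we obtain $\mathbb P(N\le c/\Lambda)\le0.3$ for sufficiently small $c$.

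*Upper bound.* It remains to show that $\mathbb P(N>C/\Lambda)\le0.1$.

Under WR, apply Lemma 3(b) with $p=1/n$, $f=\alpha K$, and $x=C_0$. Equation (S8) gives $\mathbb Ef(G)\ge c\Lambda$, so $\mathbb P(N>M)\le Ce^{-cM\Lambda}$.

Under RR, let $X_i$ be the contribution to $\Sigma$ of the occurrence in epoch $2i$. It depends only on epochs $2i-1$ and $2i$, so these variables are independent. For $k\le n$, its gap equals $k$ with probability $k/n^2$. Hence the gap is at most $\tau$ with probability at least $\frac12\min\{1,\tau^2/n^2\}$. Given both positions of $j$, the repeat is clean with probability at least $0.9$. Thus $\mathbb EX_i\ge c\Lambda$, and Lemma 3(a) again gives $\mathbb P(N>M)\le Ce^{-cM\Lambda}$.

Under SS, the cyclic predecessor of $j$ is blank with probability at least $0.9$. In that case, every epoch after the first adds $\alpha K(n)=\Lambda$ to $\Sigma$. Therefore $N\le2+C_0/\Lambda\le C/\Lambda$. □

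### S.4. Proof of Theorem 4

Fix $j$, and put $p=p_j$, $u=n_*p$, and $T=Mn$. Let $n_j$ be the number of copies of $j$ in the dataset. Let $H$ be the event that at most $\delta n$ examples are nonblank. Chernoff's bound gives $\mathbb P(H^c)\le e^{-cn}$. Under both orders, the first epoch is an i.i.d. sequence.

*Lower bound.* We will prove that

$$\mathbb E\big[1_{F\cap H}\min\{1,A\}\big]\le Cu\qquad\text{for }u\le1.\tag{S9}$$

This implies $\mathbb E\ell_j\ge\mathbb P(F\cap H)-Cu\ge1/2$ for $n\ge C$ and $u\le c$, which is the required lower bound.

An unseen feature has zero margin, so $\mathbb E\min\{1,A\}\le np$. This proves Equation (S9) when $n_*\ge c_1n$, for any fixed $c_1>0$. We may therefore assume $n_*<c_1n$ with $c_1$ small. In particular, $n_*$ equals the second entry of the minimum in Equation (12).

Under SS, put

$$h=\lceil\log(MD)/\log(1/\beta_2)\rceil.$$

Then $MD\beta_2^h\le1$ and $nh\le Cn_*^2$. For small $c_1$, it follows that $h\le n/2$. The probability that some gap is at most $h$ is at most $nhp^2\le Cu^2$.

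On the complementary event, we use the last statement of Lemma 2. We have $D\varepsilon S_1=nMD\varepsilon p\le u$. Moreover, $\mathbb E[I_{t-k}I_t]$ equals $p$ if $n$ divides $k$, and $p^2$ otherwise. The restricted sum $S_2$ is therefore at most

$$nMD\Big(p^2\sum_{k>h}\beta_2^k+p\sum_{i\ge1}\beta_2^{in}\Big)\le C\big(np^2+np\,\beta_2^{n/2}\big)\le C(u^2+u).$$

Under RR, condition on a dataset in $H$. Then $S_1=Mn_j$ and $\mathbb E[I_sI_t]\le n_j^2/n^2$ for $s<t$, so that $S_2\le CM\tau n_j^2/n$. We average Lemma 2 over the dataset, using $\mathbb En_j=np$ and $\mathbb En_j^2\le n^2p^2+np$. This gives

$$\mathbb E[1_{F\cap H}A]\le C\big(nMD\varepsilon p+nM\tau p^2+M\tau p\big)\le C(u+u^2).$$

The last inequality uses $nM\tau\le Cn_*^2$, which also implies $M\tau\le Cn_*$. Thus Equation (S9) holds under both orders.

*Upper bound.* We will prove that

$$\mathbb P(\Sigma<x)\le C\exp(x-c\sqrt u)\qquad\text{for }x\ge0.\tag{S10}$$

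Since $\ell_j\le1$, taking $x=C_0$ and summing over $j$ then proves the upper bound.

We may assume $u\ge4$. Write $n_*=\min\{n,U+V\}$, where $U$ is the square root in Equation (12) and $V=nMD\varepsilon$. Then

$$np\ge u,\qquad(Up)^2+Vp\ge u/2.\tag{S11}$$

Under SS, each clean repeat in the first epoch recurs in all $M$ epochs, clean and with the same gap. Apply Lemma 3(b) to the first epoch with $f=\min\{1,\alpha MK\}$. With $h$ as above, $f(k)\ge c$ for $k\le h$, and $f(k)\ge c\min\{1,MD\varepsilon\}$ for all $k$. Equations (S8) and (S11) give

$$np\,\mathbb Ef(G)\ge c\min\{np,\ nhp^2+Vp\}\ge cu.$$

This proves Equation (S10) for SS.

Under RR, put $\lambda=n\tau p^2+nD\varepsilon p$, so that $M\lambda\ge cu$. Applying Lemma 3(b) to the first epoch with $f=\alpha K$ gives

$$\mathbb P(\Sigma<x)\le C\exp\big(x-c\min\{np,\lambda\}\big).$$

This suffices if $\lambda\ge\sqrt u$. Otherwise, $M\ge c\sqrt u$, and hence $M\min\{1,\lambda\}\ge c\sqrt u$.

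In the latter case, condition on a dataset in $H$ with $n_j\ge np/2\ge2$. The excluded datasets have probability at most $2e^{-cu}$. Consider the last $n_j-1$ occurrences of $j$ in epoch $i$, and let $X_i$ be the minimum of one and their contribution to $\Sigma$. The variables $X_i$ are independent. Given the positions of $j$, each of these occurrences is clean with probability at least $0.9$. We bound $\mathbb EX_i$ in two ways.

First, all $n_j-1$ gaps within the epoch exceed $\tau$ with probability

$$\binom{n-(n_j-1)\tau}{n_j}\Big/\binom n{n_j}\le\exp\Big(-\frac{n_j(n_j-1)\tau}n\Big),$$

where the numerator is zero if its upper entry is less than $n_j$. Hence $\mathbb EX_i\ge c\min\{1,n_j^2\tau/n\}$.

Second, by Markov's inequality, at least half of these occurrences are clean with probability at least $0.8$. Hence $\mathbb EX_i\ge c\min\{1,n_jD\varepsilon\}$.

Together, these bounds give $\mathbb EX_i\ge c\min\{1,\lambda\}$. Lemma 3(a) now proves Equation (S10). □

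### S.5. Proof of Corollary 2

We have $p_j\asymp j^{-1-a}$ uniformly in $D$. Choose a constant $J$ such that $\sum_{j>J}p_j\le\delta/2$. The hypotheses ensure that $D>J$. In this proof, we count features $1,\dots,J$ as blanks in the definitions of $H$, clean repeats, and $\Sigma$.

*Lower bound.* Put $k_0=\lceil C_0/\alpha\rceil+1$. Replace $F$ by the event that the sequence begins with $k_0$ consecutive copies of each of $1,\dots,J$, followed by two copies of feature 1. This prefix has constant length $t_0\le n$, and $\mathbb P(F)\ge c$.

On $F$, Theorem 2 shows that these $J$ features are fitted after step $t_0-2$. From then on, their gradients vanish. Step $t_0$ is therefore quiet, as are steps $t_0+n,t_0+2n,\dots$ under SS. For $j>J$, the proofs of Lemma 2 and Equation (S9) now apply with $t_0$ in place of step 2. Hence

$$\mathbb E\ell_j\ge\mathbb P(F)-e^{-cn}-Cn_*p_j\ge c$$

whenever $n\ge C$ and $n_*p_j$ is below a sufficiently small constant. Summing $p_j\mathbb E\ell_j$ over $Cn_*^{1/(1+a)}\le j\le D$ gives $\mathbb ER\ge cn_*^{-\nu}$.

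*Upper bound.* Divide the first $z\le n$ steps into adjacent pairs. For each $i\le J$, every pair independently equals $(i,i)$ with probability at least $c$. By Theorem 2 and Lemma 3(a), all $J$ features are fitted after $z$ steps, except with probability $Ce^{-cz}$.

On that event, every clean repeat of $j>J$ after step $z+1$ satisfies the condition of Theorem 2. The earlier repeats contribute at most $z$ to $\Sigma$. Equation (S10) concerns only the sequence of examples, so it remains valid. Thus

$$\mathbb P(j\text{ is not fitted})\le Ce^{-cz}+C\exp\big(C_0+z-c\sqrt{n_*p_j}\big).$$

Take $z=\lfloor c'\sqrt{n_*p_j}\rfloor$ with $c'$ sufficiently small. The right side is then at most $Ce^{-c\sqrt{n_*p_j}}$. The first $J$ features contribute at most $Ce^{-cn}$ to the expected loss. Consequently,

$$\mathbb ER\le Ce^{-cn}+C\sum_j\min\{p_j,1/n_*\}\le Cn_*^{-\nu}.$$

*Compared methods.* By Section 5.1 and Corollary 1, each of the three compared methods fits every feature that has at least $C$ copies in the dataset. Lemma 3(a) gives $\mathbb ER\le C\sum_jp_je^{-np_j/2}\le Cn^{-\nu}$. □

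## Abbreviations

| | |
|---|---|
| CNN | Convolutional neural network |
| i.i.d. | Independent and identically distributed |
| RR | Random reshuffling |
| SS | Single shuffling |
| WR | With-replacement sampling |
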